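# A Short Proof of Weak Convergence for a Split Variational Inclusion and Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghi, Safari and Fallahi proposed a self-adaptive algorithm for a split variational inclusion and fixed point problem in a real Hilbert space. The data are two maximal monotone operators, a monotone Lipschitz operator, a nonexpansive mapping and a non-zero bounded linear operator, and a solution is assumed to exist. We give a short proof of their weak convergence theorem. The three stages of an iteration are shown to be steps of one kind. A single inequality for such steps gives both the decrease of the distance to the solutions and the identification of the weak cluster points. The proof covers all parameters of the original statement except the relaxation value $\eta=1$. For that value the statement is false, and we prove a corrected one. Linear convergence also follows when the Lipschitz operator is strongly monotone.

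**AMS Subject Classification:** 65K15, 47H05, 47H10.

**Keywords and Phrases:** Split variational inclusion, Fixed point, Tseng's method, Hybrid proximal extragradient step, Weak convergence.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Given a maximal monotone operator $\mathcal G_1:\mathcal H\to2^{\mathcal H}$ and a monotone Lipschitz operator $\mathcal B:\mathcal H\to\mathcal H$, the inclusion

$$0\in(\mathcal G_1+\mathcal B)a^* \tag{1}$$

is a common model for convex minimization, variational inequalities and saddle point problems. Haghi, Safari and Fallahi [8] added two constraints to it. Their problem is to find $a^*$ with

$$a^*\in(\mathcal G_1+\mathcal B)^{-1}(0)\cap\operatorname{Fix}(\mathcal S),\qquad \mathcal Aa^*\in\mathcal G_2^{-1}(0), \tag{2}$$

where $\mathcal G_2$ is maximal monotone, $\mathcal S$ is nonexpansive, and $\mathcal A\ne0$ is bounded and linear.

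The forward-backward method [10] for (1) may fail when $\mathcal B$ is only monotone and Lipschitz. Tseng [15] overcame this with a second forward step:

$$b_j=\mathcal J^{\mathcal G_1}_{\lambda_j}(a_j-\lambda_j\mathcal Ba_j),\qquad a_{j+1}=b_j+\lambda_j(\mathcal Ba_j-\mathcal Bb_j).$$

Relaxed versions with self-adaptive step-sizes are due to Boţ, Sedlmayer and Vuong [3] and to Cholamjiak, Hieu and Cho [6]. Split inclusions were treated by Byrne *et al.* [4] and, with a fixed point constraint, by Akram *et al.* [1]. The algorithm of [8] combines these methods, and the main result [8, Theorem 3.3] asserts its weak convergence to a solution of (2) whenever one exists.

The proof in [8] runs through a long chain of estimates that couple the stages of the algorithm. It then checks the three conditions in (2) by separate arguments, using the maximality of $\mathcal G_1+\mathcal B$, the demiclosedness principle and an inequality of Crombez. The shortest alternative we know is to combine an analysis of Tseng's step, such as [3] or the recent [9], with the theory of products of quasi-nonexpansive operators [5]. That route still needs separate estimates for the stages, the maximality of the sum, the weak-strong closedness of its graph, and the demiclosedness principle.

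Our proof needs none of these. It rests on two observations.

1. Each stage, *with its relaxation included*, is a hybrid proximal extragradient step. The relaxation parameter changes only the size and the error tolerance of the step. Thus one inequality governs the whole algorithm.
2. The same inequality identifies the weak cluster points. It shows that a step started at a cluster point $z$ would have to come closer to $z$ if it moved at all. So the step does not move, and $z$ is a solution.

These steps and their inequality are due to Solodov and Svaiter [13], who also showed that Tseng's method consists of such steps. The closest earlier analysis is that of Svaiter [14], for one maximal monotone operator; under-relaxed steps are studied in [2]. Testing a weak limit against a suitable point of the graph is a device of Minty [11], and uniqueness of the cluster point is Opial's argument [12]. Our treatment of the step-sizes is the usual one [3, 8], and the range $0<\theta<2/(1+\mu)$ used below appears in [3] for Problem (1). What we contribute is the reduction of the whole proof to the two observations above.

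Section 2 introduces the steps and the inequality. Section 3 contains the convergence proof, the linear rate for strongly monotone $\mathcal B$, and the exceptional value $\eta=1$. Section 4 concludes.

## 2 Preliminaries

An operator $\mathcal M:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in\mathcal My$ and $v'\in\mathcal My'$. It is *$\nu$-strongly monotone*, with $\nu>0$, if the bound $0$ can be replaced by $\nu\|y-y'\|^2$. It is *maximal monotone* if it is monotone and has no proper monotone extension. We write $\rightharpoonup$ for weak convergence.

Only two results are quoted. The first is that bounded sequences in $\mathcal H$ have weakly convergent subsequences. The second is Minty's theorem [11], which is needed just to define the algorithm: if $\mathcal G$ is maximal monotone and $\lambda>0$, then for each $x$ there is exactly one point $y=\mathcal J_\lambda^{\mathcal G}x$ with $x-y\in\lambda\mathcal Gy$.

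A mapping $\mathcal T:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if

$$\langle\mathcal Tx-\mathcal Tx',\,(x-\mathcal Tx)-(x'-\mathcal Tx')\rangle\ge0\qquad\text{for all }x,x'. \tag{3}$$

This condition is symmetric in $\mathcal T$ and $\mathcal I-\mathcal T$. The resolvent $\mathcal J_\lambda^{\mathcal G}$ satisfies it because $\mathcal G$ is monotone, and $\operatorname{Fix}(\mathcal J_\lambda^{\mathcal G})=\mathcal G^{-1}(0)$.

As in [7, 11], let $\mathcal M_{\mathcal T}$ be the operator with graph $\{(\mathcal Tx,\,x-\mathcal Tx):x\in\mathcal H\}$. Its zeros are the fixed points of $\mathcal T$, and (3) says precisely that it is monotone.

**Definition 2.1** ([13]). Let $\kappa>0$ and $0\le q<1$. A triple $(x,y,x^+)$ is an *$\mathcal M$-step starting at $x$*, with *size* $\kappa$ and *tolerance* $q$, if

$$x-x^+\in\kappa\,\mathcal My\qquad\text{and}\qquad\|x^+-y\|\le q\|x-y\|.$$

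For example, for every $x\in\mathcal H$ and $\gamma\in(0,2)$,

$$\big(x,\ \mathcal Tx,\ x-\gamma(x-\mathcal Tx)\big)\ \text{ is an $\mathcal M_{\mathcal T}$-step with size $\gamma$ and tolerance }|1-\gamma|, \tag{4}$$

since here $x^+-y=(1-\gamma)(x-y)$.

**Lemma 2.2** (cf. [13] and [14, Lemma 2.9]). *If $(x,y,x^+)$ is a step with tolerance $q$, and $p\in\mathcal H$ satisfies $\langle x-x^+,y-p\rangle\ge0$, then*

$$\|x^+-p\|^2+(1-q^2)\|x-y\|^2\le\|x-p\|^2. \tag{5}$$

**Proof.** Expanding both squares about $y$ gives

$$\|x-p\|^2-\|x^+-p\|^2=\|x-y\|^2-\|x^+-y\|^2+2\langle x-x^+,y-p\rangle\ge(1-q^2)\|x-y\|^2.\qquad\square$$

If $\mathcal M$ is monotone, the hypothesis on $p$ holds for every $\mathcal M$-step and every zero $p$ of $\mathcal M$.

## 3 Main Results

We first recall the algorithm of [8].

**Algorithm 3.1.**

**Initialization:** Fix $a_0\in\mathcal H$, $\lambda',\lambda_0>0$, $\mu\in(0,1)$ and $\tau=1/\|\mathcal A\|^2$, together with

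$$0<\alpha<2,\qquad 0<\theta<\frac2{1+\mu},\qquad 0<\eta\le1. \tag{6}$$

**Iterative Steps:** For $j\ge0$, set

$$\begin{aligned}
u_j&=a_j-\tau\mathcal A^*(\mathcal I-\mathcal J^{\mathcal G_2}_{\lambda'})\mathcal Aa_j, & f_j&=(1-\alpha)a_j+\alpha u_j,\\
b_j&=\mathcal J^{\mathcal G_1}_{\lambda_j}(f_j-\lambda_j\mathcal Bf_j), & t_j&=(1-\theta)f_j+\theta b_j+\theta\lambda_j(\mathcal Bf_j-\mathcal Bb_j),\\
a_{j+1}&=\eta t_j+(1-\eta)\mathcal St_j, & \lambda_{j+1}&=\min\Big\{\lambda_j,\ \frac{\mu\|f_j-b_j\|}{\|\mathcal Bf_j-\mathcal Bb_j\|}\Big\},
\end{aligned}$$

with $\lambda_{j+1}=\lambda_j$ if $\mathcal Bf_j=\mathcal Bb_j$.

In [8] the parameters satisfy $\alpha,\eta\in(0,1]$ and $2/(\mu+3)<\theta<1$, which is a special case of (6). Let $\Upsilon$ denote the solution set of Problem (2).

The following lemma contains the entire limiting argument. Its operators are not assumed to be maximal.

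**Lemma 3.2.** *Let $\mathcal M_0,\mathcal M_1,\mathcal M_2$ be monotone operators whose set $Z$ of common zeros is nonempty. Let $\{x_n\}$ and $\{y_n\}$ be sequences in $\mathcal H$. Assume that:*

*(a) for each $i$, every point of $\mathcal H$ is the start of some $\mathcal M_i$-step;*

*(b) there are $q<1$ and $\kappa>0$ such that, for all large $n$, the triple $(x_n,y_n,x_{n+1})$ is an $\mathcal M_{n\bmod3}$-step with tolerance $q$ and size $\kappa_n\ge\kappa$.*

*Then $\{x_n\}$ converges weakly to a point of $Z$.*

**Proof.** For $p\in Z$ and large $n$, inequality (5) reads

$$\|x_{n+1}-p\|^2+(1-q^2)\|x_n-y_n\|^2\le\|x_n-p\|^2.$$

Hence $\ell(p)=\lim_n\|x_n-p\|^2$ exists, $\{x_n\}$ is bounded, and $x_n-y_n\to0$. Since $\|x_n-x_{n+1}\|\le2\|x_n-y_n\|$, both $x_n-x_{n+1}$ and $v_n=(x_n-x_{n+1})/\kappa_n$ tend to $0$.

Suppose that $x_{n_k}\rightharpoonup z$, and fix $i$. Choose $m_k\in\{n_k,n_k+1,n_k+2\}$ congruent to $i$ modulo $3$. Then $y_{m_k}\rightharpoonup z$, and $v_{m_k}\in\mathcal M_iy_{m_k}$ for large $k$. By (a) there is an $\mathcal M_i$-step $(z,y,z^+)$, with some size $\kappa'$ and tolerance $q'$. Monotonicity gives

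$$\Big\langle\frac{z-z^+}{\kappa'}-v_{m_k},\ y-y_{m_k}\Big\rangle\ge0,$$

and in the limit $\langle z-z^+,y-z\rangle\ge0$. So Lemma 2.2 applies to this step with $p=z$:

$$\|z^+-z\|^2+(1-q'^2)\|z-y\|^2\le\|z-z\|^2=0.$$

Thus $z^+=y=z$, and therefore $0\in\mathcal M_iz$. As $i$ was arbitrary, $z\in Z$.

Finally, expanding $\|(x_{n_k}-z)+(z-p)\|^2$ gives $\ell(p)=\ell(z)+\|z-p\|^2$ for all $p\in Z$. So $z$ is the unique minimizer of $\ell$ on $Z$. The bounded sequence $\{x_n\}$ thus has only one weak cluster point, and it converges weakly to that point. $\square$

**Theorem 3.3.** *Let $\mathcal G_1,\mathcal G_2:\mathcal H\to2^{\mathcal H}$ be maximal monotone. Let $\mathcal B,\mathcal S,\mathcal A:\mathcal H\to\mathcal H$, where $\mathcal B$ is monotone and Lipschitz continuous, $\mathcal S$ is nonexpansive, and $\mathcal A\neq0$ is bounded and linear. If $\Upsilon\ne\emptyset$ and $\eta<1$, then the sequence $\{a_j\}$ of Algorithm 3.1 converges weakly to a point of $\Upsilon$.*

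**Proof.** We show that each of the three stages is a step for a monotone operator, and that such a step can be started at any point.

*Step 1. From $a_j$ to $f_j$.* Put $\mathcal R=\mathcal I-\mathcal J^{\mathcal G_2}_{\lambda'}$ and $\mathcal U=\mathcal I-\tau\mathcal A^*\mathcal R\mathcal A$. Let $x,x'\in\mathcal H$ and $r=\mathcal R\mathcal Ax-\mathcal R\mathcal Ax'$. By (3) for $\mathcal R$,

$$\langle x-x',\mathcal A^*r\rangle=\langle\mathcal Ax-\mathcal Ax',r\rangle\ge\|r\|^2\ge\tau\|\mathcal A^*r\|^2. \tag{7}$$

Thus $\langle x-x'-\tau\mathcal A^*r,\ \tau\mathcal A^*r\rangle\ge0$, which is (3) for $\mathcal U$.

If $\mathcal Ux=x$, take $x'\in\Upsilon$ in (7). Then $r=\mathcal R\mathcal Ax$ and $\mathcal A^*r=0$, so (7) gives $\mathcal R\mathcal Ax=0$. Conversely, $\mathcal R\mathcal Ax=0$ implies $\mathcal Ux=x$. Hence $\mathcal M_0=\mathcal M_{\mathcal U}$ is monotone, with zero set $\{x:\mathcal Ax\in\mathcal G_2^{-1}(0)\}$. The triple $(a_j,u_j,f_j)$ is the step (4) with $\mathcal T=\mathcal U$ and $\gamma=\alpha$.

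*Step 2. From $f_j$ to $t_j$.* Let $\mathcal M_1=\mathcal G_1+\mathcal B$, which is monotone, and let $L>0$ be a Lipschitz constant of $\mathcal B$. By (6) we have $|1-\theta|+\theta\mu<1$, so we can fix $\sigma>\mu$ with $q_1=|1-\theta|+\theta\sigma<1$. For $x\in\mathcal H$ and $\lambda>0$, put

$$y=\mathcal J^{\mathcal G_1}_\lambda(x-\lambda\mathcal Bx),\qquad x^+=(1-\theta)x+\theta y+\theta\lambda(\mathcal Bx-\mathcal By).$$

Then

$$\begin{aligned}
x-x^+&=\theta(x-\lambda\mathcal Bx-y)+\theta\lambda\mathcal By\ \in\ \theta\lambda\,\mathcal M_1y,\\
x^+-y&=(1-\theta)(x-y)+\theta\lambda(\mathcal Bx-\mathcal By).
\end{aligned}$$

So $(x,y,x^+)$ is an $\mathcal M_1$-step with size $\theta\lambda$ and tolerance $q_1$, provided that

$$\lambda\|\mathcal Bx-\mathcal By\|\le\sigma\|x-y\|. \tag{8}$$

With $\lambda=\sigma/L$, condition (8) holds for every $x$.

The sequence $\{\lambda_j\}$ is nonincreasing and bounded below by $\lambda_*=\min\{\lambda_0,\mu/L\}>0$, so $\lambda_j/\lambda_{j+1}\to1$. Since $\lambda_{j+1}\|\mathcal Bf_j-\mathcal Bb_j\|\le\mu\|f_j-b_j\|$ and $\mu<\sigma$, condition (8) also holds for $x=f_j$, $\lambda=\lambda_j$ and all large $j$. For these $j$, the triple $(f_j,b_j,t_j)$ is an $\mathcal M_1$-step.

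*Step 3. From $t_j$ to $a_{j+1}$.* For $\mathcal V=(\mathcal I+\mathcal S)/2$, the left side of (3) equals $\frac14\big(\|x-x'\|^2-\|\mathcal Sx-\mathcal Sx'\|^2\big)\ge0$. Hence $\mathcal M_2=\mathcal M_{\mathcal V}$ is monotone, with zero set $\operatorname{Fix}(\mathcal S)$. The triple $(t_j,\mathcal Vt_j,a_{j+1})$ is the step (4) with $\mathcal T=\mathcal V$ and $\gamma=2(1-\eta)\in(0,2)$.

Now apply Lemma 3.2 to

$$\{x_n\}=(a_0,f_0,t_0,a_1,f_1,t_1,\dots),\qquad\{y_n\}=(u_0,b_0,\mathcal Vt_0,u_1,b_1,\mathcal Vt_1,\dots).$$

Here $Z=\Upsilon$. Condition (a) holds by (4) and Step 2, and condition (b) holds with

$$q=\max\{|1-\alpha|,\ q_1,\ |2\eta-1|\},\qquad\kappa=\min\{\alpha,\ \theta\lambda_*,\ 2(1-\eta)\}.$$

So $\{x_n\}$, and with it $\{a_j\}$, converges weakly to a point of $\Upsilon$. $\square$

Inequality (5) also gives the linear rate of [8, Theorem 3.4]. Here $\eta=1$ is allowed.

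**Theorem 3.4.** *Let the operators be as in Theorem 3.3, let $\Upsilon\ne\emptyset$, and suppose that $\mathcal B$ is $\nu$-strongly monotone. Then $\Upsilon$ is a single point $\xi$. For all parameters in (6), there is $\rho<1$ such that $\|a_{j+1}-\xi\|\le\rho\|a_j-\xi\|$ for all large $j$.*

**Proof.** The operator $\mathcal M_1$ is $\nu$-strongly monotone, so it has at most one zero, and $\Upsilon=\{\xi\}$. Steps 1 and 2 above do not involve $\eta$. For large $j$, strong monotonicity and the inclusion $f_j-t_j\in\theta\lambda_j\mathcal M_1b_j$ give

$$\nu\|b_j-\xi\|\le\frac{\|f_j-t_j\|}{\theta\lambda_j}\le\frac{2\|f_j-b_j\|}{\theta\lambda_*}.$$

Thus $\|f_j-\xi\|\le K\|f_j-b_j\|$ with $K=1+2/(\nu\theta\lambda_*)$. Put $\rho=\big(1-(1-q_1^2)/K^2\big)^{1/2}$. Using the nonexpansiveness of $\mathcal S$, and then (5) for the steps $(f_j,b_j,t_j)$ and $(a_j,u_j,f_j)$, we obtain

$$\|a_{j+1}-\xi\|\le\|t_j-\xi\|\le\rho\|f_j-\xi\|\le\rho\|a_j-\xi\|.\qquad\square$$

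It remains to discuss weak convergence for $\eta=1$, a value admitted in [8, Theorem 3.3]. In this case the algorithm never evaluates $\mathcal S$, and the correct conclusion is the following.

**Corollary 3.5.** *Let the operators be as in Theorem 3.3 and let $\eta=1$. If the set*

$$\Upsilon_0=\{a\in(\mathcal G_1+\mathcal B)^{-1}(0):\ \mathcal Aa\in\mathcal G_2^{-1}(0)\}$$

*is nonempty, in particular if $\Upsilon\neq\emptyset$, then $\{a_j\}$ converges weakly to a point of $\Upsilon_0$.*

**Proof.** The same sequence is produced by taking $\mathcal S=\mathcal I$ and $\eta=1/2$. Apply Theorem 3.3. $\square$

The limit need not belong to $\Upsilon$.

**Example 3.6.** Take $\mathcal H=\mathbb R$, $\mathcal G_1=\mathcal G_2=\mathcal B=\mathcal S=0$, $\mathcal A=\mathcal I$, $\eta=1$ and $a_0=1$, with any other parameters allowed in [8]. All hypotheses of [8, Theorem 3.3] hold, and $\Upsilon=\{0\}$. However, $a_j=1$ for every $j$. So the restriction $\eta<1$ in Theorem 3.3 cannot be removed.

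## 4 Conclusion

Algorithm 3.1 with $\eta<1$ is a cycle of three hybrid proximal extragradient steps. When Problem (2) is solvable, weak convergence follows from inequality (5), applied once at a solution and once at a weak cluster point. This proves the main theorem of [8] for every parameter choice admitted there with $\eta<1$, and on wider ranges of $\alpha$ and $\theta$. For $\eta=1$ the iterates still converge weakly, but the limit may violate the fixed point constraint.
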